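# The Price of Client Sampling in Federated Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is commonly deployed with client sampling: a few agents train a model, and all agents use it. The FedIGW design of Shi et al. (2024) reduces federated contextual bandits (FCB) to FL, but its guarantee needs every agent to take part in training. This work determines what is achievable when only $S$ of $M$ heterogeneous agents ever upload and each of the others receives $B$ bits. For $K$ arms, horizon $T$ and classes of $N$ reward functions, we show that, over a broad range of parameters, the minimax regret is

$$\Theta\Big(M\sqrt{KT\log N/S_{\rm eff}}\Big),\qquad S_{\rm eff}=1+S\min\Big\{1,\frac{\log B}{\log N}\Big\}.$$

Thus the sampled agents can pass their full speedup to everyone else, but only through messages exponentially longer than a model. The lower bound covers every FL protocol and every form of local fine-tuning. A personalized variant of FedIGW attains it. For $d$-dimensional linear rewards and a constant number of arms, we obtain the rate $\tilde\Theta\big(M\sqrt{dT}\,(S^{-1/2}+\min\{1,d^2/(SB)\})\big)$.

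## 1 Introduction

In federated contextual bandits, agents with different context distributions cooperate to learn one reward function. Many designs for this problem exchange tailored statistics, such as covariance matrices (Li & Wang, 2022; He et al., 2022). Shi et al. (2024) showed that a single trained model is enough. Their FedIGW alternates between an arbitrary FL protocol and inverse gap weighting (IGW). With $N$ candidate reward functions and exact training, its regret is $O(\sqrt{KMT\log(NMT)})$, which is nearly optimal.

Little can be gained in that setting. However, it omits a feature that FL has had since FedAvg (McMahan et al., 2017): only a sample of the clients takes part in training. Shi et al. import FL convergence results without client sampling (their Appendix F) and list client selection among the conceivable extensions (their Section 6.2).

We ask how far their guarantee extends to sampled clients, by any algorithm. The answer depends on how much the server can say to the agents it never hears from. Our contributions are as follows.

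- **A design for agents that never upload.** Unmodified FedIGW has linear regret under client sampling. We propose ListIGW, whose server sends a list of models that each agent refines locally. With long lists, the average regret over all $M$ agents is that of a fully cooperating group of $S$ agents.

- **A matching lower bound.** With a downlink of $B$ bits, each sampled agent is worth only a $\log B/\log N$ fraction of a collaborator. This holds even with unlimited uplink, interaction and computation. The bounds match up to absolute constants.

- **A tight trade-off for linear rewards.** The full speedup needs about $d^2/\sqrt S$ downlink bits when $1\ll S\le d^2$. This amount lies between the size of a model and that of a covariance matrix, and a random sketch attains it.

**Table 1.** Worst-case regret, under the conditions of the cited results. The last three rows take $S\le M/2$.

| Design | Uploading agents | Regret |
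|---|---|---|
| FedIGW (Shi et al., Corollary 4.2) | $M$ | $O(\sqrt{KMT\log(NMT)})$ |
| FedIGW, any FL protocol (Proposition 2.3) | $S$ | $\Omega(MT\min\{1,\log N/S\})$ |
| Best design, finite class (Corollary 4.3) | $S$ | $\Theta(M\sqrt{KT\log N/S_{\rm eff}})$ |
| Best design, linear class, $K=O(1)$ (Section 5) | $S$ | $\tilde\Theta\big(M\sqrt{dT}(S^{-1/2}+\min\{1,d^2/(SB)\})\big)$ |

**Key related works.** The closest formulation is that of Agarwal et al. (2023), who draw clients from a population and analyze $\varepsilon$-greedy with a shared model. In supervised FL, the extra error on unsampled clients is known as the participation gap (Yuan et al., 2022). Amani et al. (2023) and Salgia & Zhao (2023) prove communication bounds for distributed linear bandits in a common environment. There, about $d$ bits per agent, the size of one model, are necessary and sufficient.

To our knowledge, no earlier work gives the minimax regret under client sampling or shows that the downlink must be much larger than a model. Appendix A credits the techniques we borrow.

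## 2 Federated Contextual Bandits with Client Sampling

### 2.1 Problem Formulation

**Agents.** We use the synchronous model of Shi et al. There are $M$ agents and $K\ge2$ arms. At each step $t\le T$, agent $m$ independently draws a context $x_{m,t}$ and a reward vector in $[0,1]^K$ from an unknown distribution $\mathcal D_m$. She sees the context, picks an arm $a_{m,t}$, and observes its reward.

**Assumption 2.1 (Realizability).** A known class $\mathcal F$ of $[0,1]$-valued functions contains an $f^*$ such that, for every agent, arm $a$ has mean reward $f^*(x,a)$ in context $x$.

The context distributions are arbitrary. The regret counts all agents:

$$\mathrm{Reg}(T)=\mathbb E\sum_{m\le M}\sum_{t\le T}\Big[\max_a f^*(x_{m,t},a)-f^*(x_{m,t},a_{m,t})\Big].$$

Logarithms are natural unless marked otherwise.

**Federation.** We restrict only who uploads and how much the others receive.

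**Definition 2.2.** An *$(S,B)$-design* uses a random seed, independent of the environment, to choose $S$ *participants*. They may communicate with the server without limit. The other agents are *silent* and never transmit. Given the seed, the complete record received by any one silent agent, including arrival times, takes at most $2^B$ values. Every agent may use her own observations in any way.

Fresh sampling in every FL round is included, by taking the union of the samples as the participant set. So is any selection rule within that set.

### 2.2 Why a Shared Model Is Not Enough

If all $\mathcal D_m$ are equal, client sampling causes no difficulty. A silent agent who uses the participants' FedIGW model has the same regret as they do. One model per epoch then gives total regret $\tilde O(M\sqrt{KT\log N/S})$. With heterogeneous agents, this approach fails.

**Proposition 2.3.** For every $N\ge2$ there is a class with $|\mathcal F|\le N$ on which every $(S,B)$-design whose silent agents ignore their own rewards has worst-case regret at least

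$$\tfrac18(M-S)\,T\min\{1,\lfloor\log_2N\rfloor/S\}.$$

Silent agents must therefore learn locally. The question is how much the server can speed up that learning.

## 3 ListIGW: Sending a List of Models

ListIGW runs in epochs of lengths $n_l=2^l$, $l\ge1$, and stops at time $T$. For a class with $|\mathcal F|\le N$ and a list length $L\ge1$, set

$$\Gamma_L=\frac9S\Big[1+\Big(2+\frac{6\log(2SN)}{\log(2L)}\Big)\log N\Big],\qquad \Gamma=\min\{\Gamma_L,9\log N\},\qquad \gamma_l=\sqrt{Kn_l/\Gamma}.$$

**Ranks.** The server draws a uniformly random sequence of distinct participants $m_1,\dots,m_S$ and gives $m_j$ rank $j$. All silent agents get the same rank $j_0$, drawn independently and uniformly from $[S]$.

**CB: inverse gap weighting.** Each agent holds her own model $g\in\mathcal F$, initially a fixed element. Let $\hat a$ maximize $g(x,\cdot)$. In epoch $l$ she plays each $a\ne\hat a$ with probability

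$$p(a|x)=\frac1{K+\gamma_l\,(g(x,\hat a)-g(x,a))},$$

and plays $\hat a$ otherwise.

**FL: one list per rank.** Let $\widehat{\mathcal L}_m(f)$ be the sum of squared errors of $f$ on agent $m$'s data from the current epoch. Between epochs, the following steps are taken.

1. The participants upload their data. For each $j$, the server forms $\mu_j(f)\propto\exp\big(-\sum_{i<j}\widehat{\mathcal L}_{m_i}(f)\big)$.
2. It draws $L$ independent models from $\mu_j$ and sends them to the agents of rank $j$.
3. Each agent forms the prior $\nu=(1-\frac1{2S})\,\mathrm{Unif}(\text{list})+\frac1{2S}\,\mathrm{Unif}(\mathcal F)$, counting repeated models with multiplicity. If $\Gamma_L>9\log N$, she uses $\nu=\mathrm{Unif}(\mathcal F)$ instead.
4. Agent $m$ draws her next model with probability proportional to $\nu(f)\exp(-\widehat{\mathcal L}_m(f))$.

**Remark 3.1.** Information flows only from lower ranks to higher ones. A participant therefore never influences her own lists, which puts her in exactly the position of a silent agent. This symmetry transfers the participants' guarantee to the whole population.

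## 4 Theoretical Guarantees: The Effective Number of Participants

### 4.1 Matching Upper and Lower Bounds

**Theorem 4.1.** Let $|\mathcal F|\le N$ and $N\ge\max\{2,S\}$. For every $L\ge1$, ListIGW is an $(S,B)$-design with $B=L\lceil\log_2N\rceil\lceil\log_2T\rceil$, and

$$\mathrm{Reg}(T)=O\left(M+M\sqrt{\frac{KT\log N}{1+S\min\{1,\log(2L)/\log N\}}}\right).$$

**Theorem 4.2.** There are absolute constants $c,c_0>0$ such that the following holds. Let $B\ge1$ be an integer, $N\ge(2KS)^{c_0}$ and $T\ge8KS\log N$. There is a class with $|\mathcal F|\le N$ on which every $(S,B)$-design has, in some realizable environment,

$$\mathrm{Reg}(T)\ge c\,(M-S)\sqrt{\frac{KT\log N}{1+S\min\{1,\log(2SB)/\log N\}}}.$$

**Corollary 4.3.** Under the conditions of Theorem 4.2, suppose also that $S\le M/2$ and $B\ge\max\{S,(\lceil\log_2N\rceil\lceil\log_2T\rceil)^2\}$. The minimax regret of $(S,B)$-designs, for the worst class of size at most $N$, is

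$$\Theta\Big(M\sqrt{KT\log N/S_{\rm eff}}\Big),\qquad S_{\rm eff}=1+S\min\{1,\log B/\log N\}.$$

### 4.2 Consequences and Intuition

The corollary has three consequences.

- **The full speedup needs exponentially long messages.** For large $S$, reaching $S_{\rm eff}=\Omega(S)$ requires $B=N^{\Omega(1)}$, although a model has only $\log_2N$ bits.
- **Small samples do not help.** If $S\le\log N/\log B$, no design improves on the worst-case regret of isolated learning by more than a constant factor.
- **Full participation is special.** Let $M\ge\log N$ and $B\le N$. When half of the agents upload, the optimal regret is of order $\sqrt{KMT}\,\log N/\sqrt{\log B}$. When all upload, FedIGW needs only $O(\sqrt{KMT\log(NMT)})$.

**Remark 4.4 (Where $\log B$ comes from).** In the hard instance, some unsampled types of agents have a hidden good policy. Each such policy is one of about $B$ candidates, so each such type uses only about $\log B$ of the class's $\log N$ budget. The class can therefore contain $\log N/\log B$ of these types at once.

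The candidates themselves are too many to describe in $B$ bits. A silent agent must instead search among $N^{\Omega(1)}$ policies, even to find out whether her own type is affected.

## 5 Extension: A Linear Reward Function Class

Suppose that each context supplies features $\phi(x,a)\in\mathbb R^d$ and that the mean reward is $\langle\omega^*,\phi(x,a)\rangle$. Assume $\|\phi\|_2\le1$ and $\|\omega^*\|_2\le1$, with rewards still in $[0,1]$. Under full participation, Shi et al. obtain regret $\tilde O(\sqrt{dMKT})$. Here $\tilde O$ hides factors polylogarithmic in the parameters.

A list of linear models spans a subspace, so lists are much more useful in this class.

**Theorem 5.1.** There is an absolute constant $C$ such that, for every integer $L\ge C\log(2dKMT)$, some $(S,B)$-design with $B=\tilde O(Ld)$ satisfies

$$\mathrm{Reg}(T)=\tilde O\Big(M+M\sqrt{KdT}\Big(\frac1{\sqrt S}+\min\Big\{1,\frac d{SL}\Big\}\Big)\Big).$$

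**Theorem 5.2.** Let $d\ge3$, $B\ge d$ and $T\ge d^3$. Every $(S,B)$-design has, in some linear environment,

$$\mathrm{Reg}(T)=\Omega\Big((M-S)\sqrt{dT}\Big(\frac1{\sqrt S}+\min\Big\{1,\frac{d^2}{SB}\Big\}\Big)\Big).$$

For constant $K$ and $S\le M/2$, the two bounds agree up to logarithmic factors. If the server sends one parameter vector per epoch, even $d$ participants give at most a polylogarithmic speedup. With messages the size of a covariance matrix, the same participants give a speedup of about $\sqrt d$. The second-order information that FedIGW dispenses with thus matters again once clients are sampled.

## 6 Conclusions

We characterized the regret of FCB under client sampling, up to constants for finite classes and up to logarithmic factors for linear classes with few arms. One model is a sufficient output of FL when all agents train or all agents are alike. Otherwise, silent agents also need to know what the participants left undetermined, and this can take far more bits than the model. It remains open how the trade-off changes when agents may volunteer after seeing their data.

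## A Additional Discussions

### A.1 Additional Related Works

- **Finite upper bound.** IGW is due to Abe and Long and was developed by Foster & Rakhlin (2020). Lemma B.3 is a pointwise form of the induction of Simchi-Levi & Xu (2022). Lemma B.1 is the standard analysis of Gibbs estimators (Zhang, 2006). Using a random prefix of the agents applies progressive mixtures (Yang & Barron, 1999) across tasks, in the spirit of Baxter (1997). The threshold $\log L$ in Lemma B.2 parallels the one in importance sampling (Chatterjee & Diaconis, 2018).
- **Lower bounds.** Proposition 2.3 is the usual rare-point argument of PAC learning. Lemma C.1 is the index bound from one-way communication (see Kremer et al., 1999). Lemma C.2 adapts the safe-arm construction of Marinov & Zimmert (2021), with policies divided among arms as in Ito (2024). Lemma D.1 is an Assouad-type argument. The new step is to hide many index problems in one small realizable class, so that an agent's own contexts reveal nothing about her candidates.
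- **Linear upper bound.** Sketching ridge regression at its statistical dimension is due to Avron et al. (2017). Ash et al. (2022) estimate confidence widths from random vectors. Yang et al. (2026) also use sketching in federated linear bandits.

### A.2 Limitations

Our algorithms do not economize on the participants' uplink, and ListIGW enumerates $\mathcal F$. The class in Theorem 4.2 has a very large context space. For large $B$ this is unavoidable, since the server could otherwise forward all its data. The linear bounds differ by a factor $\sqrt K$, and we have not optimized the condition $T\ge d^3$.

## B Proof of Theorem 4.1

### B.1 Notations and Supporting Lemmas

Fix an agent and an epoch of length $n$, and condition on the history before that epoch. Her samples $(x,a,r)$ are then i.i.d. Define

$$Y(f)=\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f^*),\qquad \mathcal E(f)=n\,\mathbb E(f-f^*)^2(x,a),\qquad \kappa(\nu)=-\log\sum_f\nu(f)e^{-\mathcal E(f)/3}\ge0.$$

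With $u=(f-f^*)(x,a)$, one sample contributes $u^2-2u(r-f^*(x,a))$ to $Y(f)$. By Hoeffding's lemma, the exponential of its negative has conditional mean at most $e^{-u^2/2}\le1-u^2/3$. Hence

$$\mathbb EY(f)=\mathcal E(f),\qquad \mathbb Ee^{-Y(f)}\le e^{-\mathcal E(f)/3}.\tag{1}$$

The first lemma shows that $\kappa$ measures the quality of a prior.

**Lemma B.1.** Fix $\nu$. Let $Z=\sum_f\nu(f)e^{-Y(f)}$, and draw $\hat f$ from $\hat\nu=\nu e^{-Y}/Z$. Then $\kappa(\nu)\le\mathbb E[-\log Z]$ and $\mathbb E\,\mathcal E(\hat f)\le9\kappa(\nu)$.

*Proof.* The first claim follows from Jensen's inequality and (1). Since $-\log Z$ is concave in the vector $Y$, and the cube is convex on $[0,\infty)$,

$$\mathbb E[-\log Z]\le-\log\sum_f\nu(f)e^{-\mathcal E(f)}\le3\kappa(\nu).$$

Jensen's inequality under $\hat\nu$ gives

$$\tfrac13\sum_f\hat\nu(f)\mathcal E(f)+\log Z\le\log\sum_f\nu(f)e^{-Y(f)+\mathcal E(f)/3}.$$

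By (1), the right side has nonpositive expectation. Combining the two displays proves the second claim. ∎

The next lemma bounds the loss from replacing a distribution by a list.

**Lemma B.2.** Let $\nu$ be the mixture in Step 3, built from $L$ independent draws from a fixed $\mu$. Then

$$\mathbb E\kappa(\nu)\le\frac1S+\Big(2+\frac{6\log(2SN)}{\log(2L)}\Big)\kappa(\mu).$$

*Proof.* Write $\kappa=\kappa(\mu)$, $D=\log(2SN)$ and $\lambda=\frac12\log(2L)$. Since $\nu(f^*)\ge1/(2SN)$, we always have $\kappa(\nu)\le D$. If $\kappa\ge\lambda$, then $D\le D\kappa/\lambda$ and the claim follows.

Suppose $\kappa<\lambda$. Let $W\in(0,1]$ be the average of $e^{-\mathcal E(f)/3}$ over the list. Its mean is $w=e^{-\kappa}$ and its variance is at most $w(1-w)/L$. Chebyshev's inequality gives

$$\mathbb P(W<w/2)\le\frac{4(e^\kappa-1)}L\le\frac{4\kappa e^\lambda}L=8\kappa e^{-\lambda}\le\frac{3\kappa}\lambda.$$

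This event contributes at most $3D\kappa/\lambda$ to $\mathbb E\kappa(\nu)$.

On its complement, use $\kappa(\nu)\le1/S-\log W$. If $\kappa\ge\log2$, then $-\log W\le\kappa+\log2\le2\kappa$. Otherwise $W\ge1/4$, so $-\log W\le2(1-W)$, and $\mathbb E[2(1-W)]\le2\kappa$. Adding the contributions proves the lemma. ∎

Finally, we relate prediction error to regret. Let $\mathrm{gap}_g(x,a)=\max_bg(x,b)-g(x,a)$, write $\mathrm{gap}=\mathrm{gap}_{f^*}$, and set

$$\delta_g(x)=\max_a\Big\{|g-f^*|(x,a)-\tfrac12\mathrm{gap}(x,a)\Big\}\in[0,1].$$

**Lemma B.3.** Fix a context, and let $p$ be the IGW distribution for $g$ with rate $\gamma$. For any $h$, put $v=\sum_ap(a)(h-f^*)^2(a)$. Then

$$\sum_ap(a)\,\mathrm{gap}(a)\le\frac{2K}\gamma+4\delta_g,\qquad \delta_h\le\frac{\delta_g}4+\frac K{8\gamma}+2\gamma v.$$

*Proof.* The definition of $\delta_g$ implies $|\max g-\max f^*|\le\delta_g$. Therefore $|\mathrm{gap}_g-\mathrm{gap}|\le2\delta_g+\mathrm{gap}/2$. This gives $\mathrm{gap}\le2\,\mathrm{gap}_g+4\delta_g$, and the first claim follows from $\sum_ap(a)\mathrm{gap}_g(a)\le K/\gamma$.

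Every arm satisfies $1/p(a)\le K+\gamma\,\mathrm{gap}_g(a)$. Thus

$$|h-f^*|(a)\le\sqrt{\frac v{p(a)}}\le\frac1{8\gamma p(a)}+2\gamma v\le\frac K{8\gamma}+\frac3{16}\mathrm{gap}(a)+\frac{\delta_g}4+2\gamma v,$$

which gives the second claim. ∎

### B.2 Proof of the Theorem

**Prediction error.** Fix an epoch, and use the subscript $j$ for participant $m_j$. Given the earlier history, her data are independent of $\mu_j$ and of her list. The normalizers $Z_j=\sum_f\mu_j(f)e^{-Y_j(f)}$ telescope:

$$\prod_{j\le S}Z_j=\frac1{|\mathcal F|}\sum_fe^{-\sum_jY_j(f)}\ge\frac1N.$$

By Lemma B.1, $\sum_j\mathbb E\kappa_j(\mu_j)\le\log N$. Lemmas B.2 and B.1 then yield

$$\frac1S\sum_j\mathbb E\,\mathcal E_j(\hat f_j)\le\Gamma.\tag{2}$$

When the uniform prior is used, (2) follows directly from $\kappa_j(\nu)\le\log N$.

**Participants.** Let $\bar\delta_l$ be the expectation of $\delta_g(x)$, where $g$ is the epoch-$l$ model of a participant of uniform rank and $x$ is a fresh context of hers. Lemma B.3 and (2) give

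$$n_{l+1}\bar\delta_{l+1}\le\tfrac12n_l\bar\delta_l+6\sqrt{K\Gamma n_l},\qquad n_1\bar\delta_1\le2.$$

Summing over epochs gives $\sum_ln_l\bar\delta_l=O(1+\sqrt{K\Gamma T})$. The participants' average regret is therefore at most

$$\sum_ln_l\big(2K/\gamma_l+4\bar\delta_l\big)=O(1+\sqrt{K\Gamma T}).$$

**Silent agents.** Condition on $j_0=j$ and on $m_1,\dots,m_{j-1}$. All lists of rank $j$ are determined by the observations and coins of these $j-1$ agents and by the server's coins for drawing lists. Both $m_j$ and a uniformly chosen silent agent are uniform among the remaining agents, independently of those lists. They run the same rule, so they have the same expected regret.

Averaging over $j_0$ gives $\mathrm{Reg}(T)=O(M+M\sqrt{K\Gamma T})$. Put $\rho=\min\{1,\log(2L)/\log N\}$. Since $\log(2SN)\le3\log N$,

$$\Gamma=O\big(\log N\cdot\min\{1,1/(S\rho)\}\big)=O\big(\log N/(1+S\rho)\big).$$

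Each agent receives at most $\lceil\log_2T\rceil$ lists, at fixed times, which gives the stated $B$. ∎

## C Proofs of the Lower Bounds for Finite Classes

Each lower bound uses a random environment. It suffices to bound the average regret for every fixed seed, and hence for a fixed participant set.

### C.1 Proof of Proposition 2.3

Let $J=\min\{S,\lfloor\log_2N\rfloor\}$, and draw $\beta$ uniformly from $\{1,2\}^J$. In context $j\in[J]$, arm $\beta_j$ pays one and the other arms pay zero. In context $0$, all arms pay zero.

Each agent independently receives one permanent context. It equals each $j\in[J]$ with probability $1/(2S)$ and is $0$ otherwise. With probability at least $J/(4S)$, a given silent agent has a context $j\ge1$ that no participant has. Her actions are then independent of $\beta_j$, so she loses at least $T/2$ in expectation. ∎

### C.2 Supporting Lemmas

**Lemma C.1.** Let $\xi_1,\dots,\xi_Q$ be i.i.d., let $h$ be independent of them, and let $W$ take at most $2^B$ values. If $b$ is uniform on $[Q]$ and independent of $(\xi,h,W)$, then $I(\xi_b;h,W)\le B\log2/Q$.

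*Proof.* The variable $\xi_b$ is independent of $b$, and the $\xi_i$ are independent of each other. Hence

$$I(\xi_b;h,W)\le\frac1Q\sum_iI(\xi_i;h,W)\le\frac1QI(\xi;h,W)=\frac1QI(\xi;W\mid h)\le\frac{B\log2}Q.\qquad∎$$

We next define a single-agent problem in which even detecting a good policy is expensive. Let $k=K-1$, and let the integers $A\ge2$ and $G\ge1$ satisfy

$$\Delta:=\sqrt{Gk\log A/T}\le\tfrac14,\qquad 2^{14}Gk\log A\le\sqrt A.\tag{3}$$

Number the arms $0,\dots,k$. Let $\Pi=\mathbb Z_{kA}$, and assign each $\pi\in\Pi$ an arm $a_\pi\in[k]$, with $A$ elements per arm. A context is a uniform sign vector $z\in\{\pm1\}^\Pi$. Rewards are Bernoulli.

- In environment $\perp$, arm $0$ has mean $\frac12+\Delta$ and every other arm has mean $\frac12$.
- Environment $\pi\in\Pi$ differs only in that arm $a_\pi$ has mean $\frac12+2\Delta z_\pi$.

Write $R_\perp$ and $R_\pi$ for an algorithm's expected regrets. They lie in $[0,3\Delta T]$.

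**Lemma C.2.** Every single-agent algorithm satisfies

$$R_\perp\ge\frac{\Delta T}{512G}\qquad\text{or}\qquad\frac1{|\Pi|}\sum_\pi R_\pi\ge\frac{\Delta T}4.$$

*Proof.* Let $T_a$ count the pulls of arm $a$. Put $H_0=T/(32Gk)$ and $H=\lceil H_0\rceil$. Fix $a\in[k]$, and let $\tau$ be the time of its $H$-th pull, or $T$ if there is none. For $a_\pi=a$, the likelihood ratio of $\pi$ against $\perp$ after $t$ steps is

$$\Lambda_{\pi,t}=\prod_{u\le t}\big(1+4\Delta\,z_{\pi,u}(2r_u-1)\mathbf 1\{a_u=a\}\big).$$

Under $\perp$, dividing $\Lambda_{\pi,t}^2$ by $1+16\Delta^2$ for each pull of $a$ gives a martingale. Since $16\Delta^2H\le\frac12\log A+1$,

$$\mathbb E_\perp\Lambda_{\pi,t\wedge\tau}^2\le e^{16\Delta^2H}\le e\sqrt A.$$

Let $\bar\Lambda_t$ be the average of these $A$ likelihood ratios. Its squared increment at time $t$ is at most

$$16\Delta^2\Big(\frac1A\sum_{\pi:a_\pi=a}\Lambda_{\pi,t-1}z_{\pi,t}\Big)^2.$$

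The signs $z_{\pi,t}$ are independent of each other and of the past, so the cross terms have mean zero. Orthogonality of martingale increments and (3) now give

$$\mathbb E_\perp(\bar\Lambda_\tau-1)^2\le16e\Delta^2T/\sqrt A\le1/256.$$

Thus the mixture and $\perp$, both stopped at $\tau$, are within total variation distance $1/32$. The event $\{T_a\ge H\}$ is determined at time $\tau$, so

$$\frac1A\sum_{\pi:a_\pi=a}\mathbb P_\pi(T_a\ge H)\le\frac{\mathbb E_\perp T_a}{H_0}+\frac1{32}.$$

Suppose that $R_\perp=\Delta\sum_{a\ge1}\mathbb E_\perp T_a<\Delta T/(512G)$. Averaged over $a\in[k]$, the right side is then at most $3/32$. Hence the average of $\mathbb E_\pi T_{a_\pi}$ over $\Pi$ is at most $H_0+3T/32\le T/8$.

In environment $\pi$, a step with $z_\pi=1$ costs at least $\Delta$ unless $a_\pi$ is played. Therefore $R_\pi\ge\Delta(T/2-\mathbb E_\pi T_{a_\pi})$, which proves the second alternative. ∎

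### C.3 Proof of Theorem 4.2

**Parameters.** Put $A=\lfloor N^{1/4}\rfloor$. For large $c_0$, both $kA$ and $4S$ are at most $N^{1/3}$. We distinguish two cases.

- *Short messages:* $4000SB\le\sqrt N$. Set $Q=1000B$, $J=\lfloor\log N/(2\log(4SQ))\rfloor\ge1$ and $G=\lceil2S/J\rceil$.
- *Long messages:* $4000SB>\sqrt N$. Set $Q=kA$, $J=1$ and $G=2S$.

In both cases $G\le2S$, $JG\ge2S$, $kA(2GQ)^J\le N$, and

$$G=O\big(1+S\min\{1,\log(2SB)/\log N\}\big).\tag{4}$$

The assumptions on $T$ and $N$ imply (3) when $c_0$ is large enough.

**The class.** Let $\Theta=\Pi\times([2G]\times[Q])^J$. Write its elements as $(\alpha,\beta)$, with $\beta=(v_i,b_i)_{i\le J}$.

A context is a pair $(h,z)$, where $h:\Theta\to\Pi\cup\{\perp\}$ is a table and $z\in\{\pm1\}^\Pi$. Define $f_\theta((h,z),a)$ to be the mean of arm $a$ at $z$ in the single-agent environment $h(\theta)$. The class $\mathcal F=\{f_\theta:\theta\in\Theta\}$ is deterministic and has at most $N$ elements.

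**The environment.** There are $JG$ types $j=(i,v)\in[J]\times[G]$. Draw the following independently:

- a uniform type for each agent;
- a uniform permutation $\sigma$ of $\Theta$;
- a uniform $\beta^*=(v_i^*,b_i^*)_{i\le J}$;
- uniform elements $\xi_{j,b}\in\Pi$, for every type $j$ and every $b\in[Q]$.

For long messages, instead identify $[Q]$ with $\Pi$ and set $\xi_{j,b}=b$. For $j=(i,v)$, define

$$g_j(\alpha,\beta)=\begin{cases}\alpha+\xi_{j,b_i}&\text{if }v_i=v,\\ \perp&\text{otherwise,}\end{cases}\qquad h_j=g_j\circ\sigma.$$

An agent of type $j$ sees contexts $(h_j,z)$ with a fresh uniform $z$ at each step. The true parameter is $\theta^*=\sigma^{-1}(0,\beta^*)$. The environment is realizable, and type $j$ faces the single-agent problem $g_j(0,\beta^*)$.

**One table reveals nothing about $\xi$.** For each $\pi\in\Pi$ and each $\beta$ with $v_i=v$, exactly one $\alpha$ satisfies $g_j(\alpha,\beta)=\pi$. The sizes of the fibers of $g_j$ therefore do not depend on $\xi$. Given $\xi$, the table $h_j$ is uniform among tables with these fiber sizes. Hence each single $h_j$ is independent of $\xi$.

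**The message reveals little more.** Fix a silent agent. With probability at least $1-S/(JG)\ge1/2$, no participant shares her type. Condition on such an assignment of types, and let hers be $j=(i,v)$. Consider the events

$$E_0=\{v_i^*>G\},\qquad E_1=\{v_i^*=v\},$$

whose probabilities are $1/2$ and $1/(2G)$. She faces $\perp$ on $E_0$, and $\pi^*=\xi_{j,b_i^*}$ on $E_1$.

On both events, every participant whose type has first coordinate $i$ faces $\perp$. The tables and the other participants' environments do not involve $(v_i^*,b_i^*)$. Let $W$ be everything the silent agent receives. Then, conditionally on $E_0\cup E_1$, the triple $(\xi,h_j,W)$ is independent of $(v_i^*,b_i^*)$. The expectations below use this conditional law.

Put $Z=(h_j,W)$. For short messages, Lemma C.1 and Pinsker's inequality show that $(Z,\pi^*)$ is within total variation distance

$$\sqrt{B\log2/(2Q)}\le1/48$$

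of $(Z,\pi')$, where $\pi'$ is uniform on $\Pi$ and independent of $Z$. For long messages, the distance is zero.

**Regret.** The agent never transmits, so $Z$ is independent of her sign vectors and reward noise. For each value of $Z$ she therefore runs a single-agent algorithm, with regrets $R_\perp(Z)$ and $R_\pi(Z)$. Her expected regret is at least

$$\frac12\,\mathbb ER_\perp(Z)+\frac1{2G}\,\mathbb ER_{\pi^*}(Z).$$

If the first alternative of Lemma C.2 holds with probability at least $1/2$ over $Z$, this is at least $\Delta T/(2048G)$. Otherwise $\mathbb ER_{\pi'}(Z)\ge\Delta T/8$, and so

$$\mathbb ER_{\pi^*}(Z)\ge\frac{\Delta T}8-\frac{3\Delta T}{48}=\frac{\Delta T}{16}.$$

In either case her regret is $\Omega(\Delta T/G)=\Omega(\sqrt{KT\log N/G})$. Summing over the silent agents and applying (4) completes the proof. ∎

### C.4 Proof of Corollary 4.3

The budget permits $L=\lfloor\sqrt B\rfloor$, for which $\log(2L)\ge\frac12\log B$. Also, $\log(2SB)\le3\log B$. The additive $M$ in Theorem 4.1 is absorbed because $T\ge8KS\log N$. The two theorems therefore match. ∎

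## D Proofs for Section 5

### D.1 Proof of Theorem 5.2

Consider a problem with contexts uniform on $[n]$ and arms $a\in\{\pm1\}$. Rewards are Bernoulli with mean $\frac12+\Delta au_i$ in context $i$, where $u$ is uniform on $\{\pm1\}^n$. If $K>2$, duplicate an arm.

**Lemma D.1.** Suppose an agent has side information $Z$ with $I(u;Z)\le n/16$, and $(u,Z)$ is independent of her contexts and reward noise. If $\Delta^2\le n/(64T)$, her expected regret is at least $\Delta T/2$.

*Proof.* Each reward adds at most $\mathrm{KL}(\frac12\pm\Delta\,\|\,\frac12)\le4\Delta^2$ to her information about $u$. Before any step, her knowledge $Y$ therefore satisfies $\sum_iI(u_i;Y)\le I(u;Y)\le n/8$.

By Pinsker's and Jensen's inequalities, she guesses $u_i$ at a fresh uniform $i$ with probability at most $\frac12+\sqrt{1/16}=\frac34$. Each mistake costs $2\Delta$. ∎

**The first term.** Take $n=d-1$ and $\Delta^2=n/(64ST)$. Give all agents the features $\phi(i,a)=(1,ae_i)/\sqrt2$, and let $\omega^*=\sqrt2(\frac12,\Delta u)$, which has norm at most one. The participants' joint history carries at most $4\Delta^2ST=n/16$ nats about $u$. By Lemma D.1, each silent agent has regret $\Omega(\sqrt{dT/S})$.

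**The second term.** Take $n=\lfloor(d-1)/2\rfloor$, $Q=\lceil16B/n\rceil$ and $\Delta^2=n/(64T)$. If $Q>n$, then $d^2/(SB)=O(1/S)$ and the first term suffices. Otherwise put $J=\min\{S,\lfloor n/Q\rfloor\}$ and $\eta=1/\sqrt{nQ}$.

Independently draw uniform matrices $\Xi_j\in\{\pm1\}^{n\times Q}$ and uniform indices $b_j\in[Q]$ for $j\le J$, and a Haar orthogonal matrix $O$ of order $d-1$. Divide $\mathbb R^{d-1}$ into one block of size $n$, then $J$ blocks of size $Q$, then unused coordinates. Define

$$g_j=\big[(I-\eta^2\Xi_j\Xi_j^\top)^{1/2},\,0,\dots,0,\,\eta\Xi_j,\,0,\dots,0\big],\qquad h_j=g_jO,$$

where $\eta\Xi_j$ occupies the $j$-th block of size $Q$. The square root exists because $\|\eta\Xi_j\|_F=1$. The rows of $g_j$ are orthonormal. Given the matrices $\Xi$, the rows of $h_j$ thus form a uniform orthonormal frame, so $h_j$ is independent of $\Xi$.

Each agent independently has type $j\in[J]$ with probability $1/(2S)$ each. Type $j$ has features $\phi(i,a)=(1,a\,h_j^\top e_i)/\sqrt2$. Agents with no type have the feature $(1,0)/\sqrt2$ for every arm.

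Let $\beta\in\mathbb R^{d-1}$ have a one at position $b_j$ of the $j$-th block of size $Q$, for each $j$, and zeros elsewhere. Set

$$\omega^*=\sqrt2\big(\tfrac12,(\Delta/\eta)O^\top\beta\big).$$

Then $\|\omega^*\|_2^2=\frac12+2\Delta^2nQJ\le1$, since $QJ\le n$ and $T\ge d^3$. Type $j$ faces the problem of Lemma D.1, with $u$ equal to column $b_j$ of $\Xi_j$.

With probability at least $J/(4S)$, a given silent agent has a type $j$ that no participant has. In that case $b_j$ is independent of $(\Xi_j,h_j,W)$, where $W$ is her downlink record. Lemma C.1, applied to the columns of $\Xi_j$, gives $I(u;h_j,W)\le n/16$. By Lemma D.1, her regret is at least $\sqrt{nT}/16$.

Finally, $B\ge d$ implies $J/S=\Omega(\min\{1,d^2/(SB)\})$. The larger of the two terms is at least half their sum. ∎

### D.2 Proof of Theorem 5.1

We use the following consequence of Koltchinskii & Lounici (2017). Let $\widehat\Sigma$ be the empirical second-moment matrix of $L$ independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,

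$$\|\widehat\Sigma-\Sigma\|\le C_1\Big(\sqrt{\frac{\operatorname{tr}\Sigma+t}L}+\frac{\operatorname{tr}\Sigma+t}L\Big),\tag{5}$$

where $C_1$ is an absolute constant.

Put $\iota=C\log(2dKMT)\le L$. Below, "with high probability" means with failure probability at most $(2dKMT)^{-5}$. Each such claim holds when $C$ is large enough.

**The design.** Use the ranks and epochs of Section 3. In epoch $l$, an agent plays uniformly from her active set $\mathcal A^l(x)$, with $\mathcal A^1(x)=[K]$. Let $\Phi_j$ and $y_j$ hold participant $m_j$'s played features, as rows, and her rewards from this epoch. The server computes

$$V_j=I+\sum_{i<j}\Phi_i^\top\Phi_i,\qquad \hat\omega_j=V_j^{-1}\sum_{i<j}\Phi_i^\top y_i.$$

To rank $j$ it sends $\hat\omega_j$, $U=XV_j^{-1/2}$ and $U'=X'V_j^{-1/2}$. Here $X$ and $X'$ are fresh $L\times d$ matrices with independent $\mathcal N(0,1/L)$ entries.

The entries of $U$ and $U'$ are clipped to $[-1,1]$, which changes nothing with high probability. All entries are rounded to accuracy $1/(100\sqrt{Ld(1+ST)})$. Since $\|\hat\omega_j\|_2\le ST$, the total downlink is $\tilde O(Ld)$ bits.

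Drop the rank subscript. Consider an agent with $n$ samples $(\Phi,y)$, and put $H=\Phi^\top\Phi$. For a feature vector $\phi$ and $c\in\mathbb R^n$, define

$$q(c)=\|\phi-\Phi^\top c\|_{V^{-1}}^2+\|c\|_2^2,\qquad q_U(c)=\|U(\phi-\Phi^\top c)\|_2^2+\|c\|_2^2.$$

She computes $\hat c=\arg\min q_U$ and forms two intervals for $\langle\omega^*,\phi\rangle$.

- The first has center $\langle\hat\omega,\phi\rangle+\hat c^\top(y-\Phi\hat\omega)$ and radius $6\sqrt{\iota\,q_{U'}(\hat c)}$.
- The second has center $\phi^\top(I+H)^{-1}\Phi^\top y$ and radius $2\sqrt\iota\,\|\phi\|_{(I+H)^{-1}}$.

She keeps the shorter interval. The set $\mathcal A^{l+1}(x)$ consists of the arms of $\mathcal A^l(x)$ whose interval does not lie strictly below that of another arm in $\mathcal A^l(x)$.

**The intervals are valid.** Fix $\phi$. Since $\|V\|\le1+ST$, rounding changes $\sqrt{q_U(c)}$ and $\sqrt{q_{U'}(c)}$ by at most $0.01\sqrt{q(c)}$. It changes the first center by at most $0.01\sqrt{q(\hat c)}$.

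Write $u=\phi-\Phi^\top\hat c$, and let $\zeta_i$ and $\zeta$ be the reward-noise vectors of participant $m_i$ and of the agent. Apart from rounding, the first center has error

$$-u^\top V^{-1}\omega^*+u^\top V^{-1}\sum_{i<j}\Phi_i^\top\zeta_i+\hat c^\top\zeta.$$

The first term has magnitude at most $\sqrt{q(\hat c)}$. Policies are fixed within the epoch, so the noise variables are independent and centered given the contexts, actions and sketches. Their squared coefficients sum to at most $q(\hat c)$. By Hoeffding's inequality, the total error is at most $3\sqrt{\iota q(\hat c)}$ with high probability.

The vector $\hat c$ is independent of $X'$. Hence (5) in dimension one gives $q(\hat c)/4\le q_{U'}(\hat c)\le4q(\hat c)$ with high probability. This validates the first interval. The same bias and noise bounds validate the second.

**The first interval is usually short.** Let $s=\operatorname{tr}((V+H)^{-1}H)$ and $P=V^{-1/2}\Phi^\top$. The subspace $\{(-Pc,c):c\in\mathbb R^n\}$ has the orthonormal basis

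$$\begin{pmatrix}-P\\ I\end{pmatrix}(I+P^\top P)^{-1/2},$$

whose top $d$ rows have squared Frobenius norm $s$. Extend this basis by at most one vector so that its span contains $(V^{-1/2}\phi,0)$. Let $R$ be the top $d$ rows of the extended basis. Then $\|R\|\le1$ and $\|R\|_F^2\le s+1$.

The vector $(V^{-1/2}\phi-Pc,c)$ lies in this span and has squared norm $q(c)$. Before rounding, we therefore have

$$|q_U(c)-q(c)|\le\|R^\top X^\top XR-R^\top R\|\;q(c)\qquad\text{for all }c.$$

By (5), there is an absolute $c_1>0$ such that, whenever $s\le c_1L$, the inequalities $q/4\le q_U\le4q$ hold for all $c$ with high probability, after rounding. The Woodbury identity gives $\min_cq(c)=\|\phi\|_{(V+H)^{-1}}^2$. In this case the first radius is at most $48\sqrt\iota\,\|\phi\|_{(V+H)^{-1}}$.

**Expected radii.** Let $x$ be a fresh context, and let $\phi_0$ be the feature of a uniform arm of $\mathcal A^l(x)$. Given $V$ and the history before epoch $l$, the vector $\phi_0$ and the rows $\phi_1,\dots,\phi_n$ of $\Phi$ are i.i.d.

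For $A\succeq I$ we have $A+\phi_i\phi_i^\top\preceq2A$. Removing $\phi_n$ and exchanging it with $\phi_0$ therefore gives

$$\mathbb E\|\phi_0\|_{(V+H)^{-1}}^2\le2\,\mathbb E\|\phi_n\|_{(V+H)^{-1}}^2=2\,\mathbb Es/n.\tag{6}$$

Let $s^+$ be the value of $s$ after adding $\phi_0\phi_0^\top$ to $H$. The Sherman–Morrison formula gives $s\le s^+\le s+1$. We may assume $c_1L\ge2$, so Markov's inequality yields

$$p:=\mathbb P(s^+>c_1L)\le\min\{1,2\,\mathbb Es/(c_1L)\}.$$

This event is symmetric in $\phi_0,\dots,\phi_n$. Hence

$$\mathbb E\big[\mathbf 1\{s>c_1L\}\|\phi_0\|_{(I+H)^{-1}}^2\big]\le2\,\mathbb E\big[\mathbf 1\{s^+>c_1L\}\|\phi_0\|_{(I+H+\phi_0\phi_0^\top)^{-1}}^2\big]\le\frac{2dp}n.\tag{7}$$

**Regret.** A context in epoch $l+1$ is independent of all earlier randomness. Take a union bound over its $K$ arms and the earlier epochs. Failures of the high-probability events then cost $O(1)$ per agent over the whole run.

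Outside these failures, the best arm is still active, and the loss is at most four times the largest radius in $\mathcal A^l(x)$. A maximum of squares over that set is at most $K$ times their average. By Cauchy–Schwarz, (6) and (7), the expected loss per step in epoch $l+1$ is

$$O\Big(\sqrt{\iota K/n_l}\,\big(\sqrt{\mathbb Es}+p\sqrt d\big)\Big).$$

For participant $m_j$,

$$s_j=\operatorname{tr}(I-V_{j+1}^{-1}V_j)\le\log\det V_{j+1}-\log\det V_j.$$

Thus $\sum_js_j\le d\log(1+ST)$. Averaging over ranks and summing over epochs bounds the participants' average regret by

$$\tilde O\Big(1+\sqrt{KdT}\big(S^{-1/2}+\min\{1,d/(SL)\}\big)\Big).$$

Messages again depend only on lower ranks. The symmetry argument of Appendix B.2 therefore extends this average to all $M$ agents. ∎
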